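# Multicategory Discrimination via Small Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how many points are needed to witness that $k\ge 3$ disjoint finite sets in $R^n$ cannot be separated by the maximum of $k$ affine functions. For $n\ge 2$ the sets are separable if and only if every $(k-1)(n+1)$ or fewer of their points are. This is one less than the number given by Helly's theorem, and it is best possible. More precisely, a minimal inseparable family of nonempty sets with sizes $m^1,\dots,m^k$ and affine hull $R^n$ exists if and only if every $m^i\ge 2$ and $n+k\le\sum_i m^i\le (k-1)(n+1)$. When ties are allowed and the affine functions are required not to be all equal, the exact number is $k(n+1)-2$, whereas Steinitz's theorem gives $2(k-1)(n+1)$. These numbers govern, respectively, whether the Bennett–Mangasarian linear program has a zero minimum and whether its normalized solution set is bounded.

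## 1 Introduction

Let $\mathcal A^1,\dots,\mathcal A^k$ be disjoint finite sets in $R^n$, called classes, of sizes $m^1,\dots,m^k$. They are piecewise-linear separable if there are $k$ affine functions of which the $i$th is strictly the largest on $\mathcal A^i$. Bennett and Mangasarian [3] characterized this property by the absence of a nontrivial nonnegative solution to a linear system, and showed that one linear program decides it. Their criterion involves all the data points. Our aim is to replace it by a criterion involving as few points as possible, and to find all possible sizes of the minimal configurations that prevent separation.

For two classes the answer is Kirchberger's theorem [7]: it suffices to examine $n+2$ points at a time. For $k$ classes, Kesler's construction (see [6]) turns separation into a system of homogeneous linear inequalities in
$$D:=(k-1)(n+1)$$
unknowns. The theorems of Helly and Carathéodory [4] then give the bound $D+1$. With weak inequalities, the absence of a nontrivial solution is the overlap condition of Albert and Anderson [1], which governs the existence of the multinomial logistic maximum likelihood estimate; see [11] for a recent general treatment. Here Steinitz's theorem [4] gives the bound $2D$. Roediger [10] studied minimal overlapping configurations of two classes. For $k\ge3$ and $n\ge 2$ we know of no earlier bounds better than $D+1$ and $2D$.

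Other extensions of Kirchberger's theorem to $k$ sets use different notions of separation. Pór, and Arocha et al. [2], ask that the $k$ convex hulls have no common point. Toda [13], who also describes that work, asks for a partition by hyperplanes that cut no class. The closest work on our notion is that of Liu and Li [8]. They show that homogeneous multiclass linear predictors with distinct weights, $k\ge 3$ classes and $d\ge3$ features have Natarajan dimension $d(k-1)-1$. That result concerns shattering, rather than the inseparability of a given labelling.

We show that neither general bound is sharp for $k\ge 3$. The reason is that each point carries $k-1$ inequalities, and the spare ones can be put to use. For strict separation with $n\ge2$ the saving is exactly one point. For weak separation it is exactly $(k-2)(n+1)+2$ points, which approaches half of the Steinitz bound as $k$ grows.

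Section 2 begins with the definitions and the criterion of [3]. Theorem 2.2 restricts the sizes of a minimal inseparable configuration, and Theorem 2.3 deduces the sharpened characterization of separability. Theorem 2.4 treats weak separation. Section 3 shows, in Theorem 3.1, that all sizes permitted by Theorem 2.2 occur, and that they occur for an open set of data.

Our notation is as follows. A *configuration* $X$ is the union of the classes, with $c(x)=i$ for $x\in\mathcal A^i$, and $m=|X|$. Subsets of $X$ inherit these labels and may have empty classes. For $x\in R^n$ we put $\bar x=(x,1)\in R^{n+1}$, and we identify affine functions on $R^n$ with linear functions on $R^{n+1}$. The letter $e$ stands for a vector of ones. We write
$$V=\Big\{(z_1,\dots,z_k)\in (R^{n+1})^k:\ \sum_i z_i=0\Big\},$$
a space of dimension $D$, and call $z_i$ the $i$th *block* of $z$. A $k$-tuple $f=(f_1,\dots,f_k)$ of affine functions acts on $V$ by $\langle f,z\rangle=\sum_i f_i(z_i)$. Every linear function on $V$ has this form. It is zero exactly when $f_1=\dots=f_k$, in which case we call $f$ *null*.

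## 2 Multicategory Separation Tested on Small Subsets

We first fix the two notions of separation.

**Definition 2.1 (Separability, Obstructions and Overlap)** *The tuple $f$ separates $X$ if*
$$f_{c(x)}(x)>f_j(x)\qquad\text{for all }x\in X,\ j\ne c(x).\tag{1}$$
*It weakly separates $X$ if (1) holds with $\ge$. We call $X$ a minimal obstruction if it is not separable but all its proper subsets are. We call $X$ overlapping if all its weak separators are null.*

Separability is unaffected by discarding empty classes, since their functions can be taken to be very negative constants. It is also unaffected by restriction to the affine hull of $X$. A separable configuration remains separable under small movements of its points.

An *arc* of $X$ is a pair $(x,j)$ with $x\in X$ and $j\neq c(x)$. Its vector $v(x,j)\in V$ has $\bar x$ in block $c(x)$, $-\bar x$ in block $j$, and zero elsewhere. Thus $\langle f,v(x,j)\rangle=f_{c(x)}(x)-f_j(x)$. A *certificate* is a nonzero family of weights $u_{xj}\ge0$ with $\sum u_{xj}v(x,j)=0$, that is,
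$$\sum_{x\in\mathcal A^i}\sum_{j\ne i}u_{xj}\,\bar x=\sum_{y\notin\mathcal A^i}u_{yi}\,\bar y,\qquad i=1,\dots,k.\tag{2}$$
It *uses* $x$ if some $u_{xj}>0$. The absence of a certificate is what [3] calls $(k-1)$-point disjointness of the conical hulls. For nonempty classes, the linear program of [3], with its slack variables eliminated, is
$$\min_f\ \sum_{x\in X}\frac1{m^{c(x)}}\sum_{j\ne c(x)}\max\{0,\ 1-f_{c(x)}(x)+f_j(x)\}.\tag{3}$$

**Theorem 2.1 (Bennett and Mangasarian [3, Theorems 2.1 and 2.2])** *For a configuration with nonempty classes, the following are equivalent: it is separable; it has no certificate; the minimum of (3) is zero.*

The first equivalence is an instance of Gordan's theorem of the alternative, and so also holds when some classes are empty. In particular, an inseparable configuration is a minimal obstruction exactly when every certificate uses every point.

**Theorem 2.2 (Size of a Minimal Obstruction)** *Let $X$ be a minimal obstruction with $k\ge3$ nonempty classes and affine hull $R^n$. Then*
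$$m^i\ge2\quad(i=1,\dots,k),\qquad n+k\le m\le(k-1)(n+1).\tag{4}$$

**Proof.** Note that $n\ge1$, because the classes are disjoint.

*The upper bound.* By Carathéodory's theorem some certificate is supported on at most $D+1$ arcs. It uses every point, so $m\le D+1$. Suppose that $m=D+1$. A *selection* is a choice of one arc $(x,j(x))$ for each $x\in X$. Call it *good* if it supports a certificate. We have just seen that a good selection exists.

The certificate $u$ of a good selection has all $D+1$ weights $u_x$ positive. If $u'$ were a linear dependence of the same vectors not proportional to $u$, then $u'-(\min_x u'_x/u_x)\,u$ would be a certificate that misses a point. Hence the vectors of a good selection have rank $D$ and span $V$.

Take any arc $(x,j')$ outside a good selection. Write $-v(x,j')$ as a linear combination of the selected vectors. Add to the coefficients the real multiple of $u$ that makes them all nonnegative and at least one of them zero. This gives a certificate with weight $1$ on $(x,j')$. It must use every point, so the vanishing coefficient is that of $(x,j(x))$. Thus replacing $j(x)$ by $j'$ yields another good selection. It follows that *every* selection is good.

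A smallest class $\mathcal A^i$ has $m^i\le(D+1)/k<n+1$ points. Since $k\ge3$, there is a selection with $j(x)\ne i$ for all $x$. The $i$th blocks of its vectors span a space of dimension at most $m^i<n+1$. These vectors therefore do not span $V$, a contradiction.

*The lower bound.* Fix a certificate $u$. Define a $k\times m$ matrix $\Lambda(u)$ by
$$\Lambda(u)_{ix}=\sum_{j\ne i}u_{xj}\ \text{ if }c(x)=i,\qquad \Lambda(u)_{ix}=-u_{xi}\ \text{ if }c(x)\ne i.\tag{5}$$
Its rows sum to zero, and by (2) each row is an affine dependence of $X$. We claim that
$$\operatorname{rank}\Lambda(u)=k-1.\tag{6}$$

For $i\ne j$ put $U_{ij}=\sum_{x\in\mathcal A^i}u_{xj}$. The graph joining $i$ and $j$ when $U_{ij}+U_{ji}>0$ is connected. Otherwise the arcs within one component would carry a certificate that misses the other classes. The last coordinate of (2) gives $\sum_jU_{ij}=\sum_jU_{ji}$.

Suppose that $t\Lambda(u)=0$ for a row vector $t\in R^k$. Summing over the columns of class $i$ gives $\sum_jU_{ij}(t_i-t_j)=0$. Consequently
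$$0=\sum_{i\ne j}U_{ij}\,t_i(t_i-t_j)=\frac12\sum_{i\ne j}U_{ij}(t_i-t_j)^2,$$
so $t$ is constant. This proves (6). The affine dependences of $X$ form a space of dimension $m-n-1$, and hence $m\ge n+k$.

*The class sizes.* Suppose that $\mathcal A^1=\{a\}$. Let $f_2,\dots,f_k$ separate $X\setminus\{a\}$, and put $f_1=0$. Pairing the certificate with $f$ and dropping nonnegative terms gives
$$\sum_{y\ne a}u_{y1}f_{c(y)}(y)\le\sum_{j\ge2}u_{aj}f_j(a).\tag{7}$$
By (2), $\sum_yu_{y1}\bar y=U\bar a$, where $U=\sum_ju_{aj}>0$.

Fix $j\ge2$. Since $k\ge3$, the set $\{a\}\cup\mathcal A^j$ is a proper subset of $X$, so $a\notin\operatorname{conv}\mathcal A^j$. Some $y$ with $u_{y1}>0$ therefore lies outside $\mathcal A^j$, and
$$\sum_yu_{y1}f_{c(y)}(y)>\sum_yu_{y1}f_j(y)=Uf_j(a).$$
Averaging these inequalities with the weights $u_{aj}/U$ contradicts (7). $\square$

We can now sharpen Theorem 2.1. For $k\ge2$ and $n\ge1$ put
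$$h(k,n)=\begin{cases}n+2&\text{if }k=2\text{ or }n=1,\\ (k-1)(n+1)&\text{if }k\ge3\text{ and }n\ge2.\end{cases}$$

**Theorem 2.3 (Characterization of Separability by Small Subsets)** *For a configuration $X\subset R^n$ with $k$ nonempty classes, the following are equivalent:*

*(a) $X$ is separable, that is, the minimum of (3) is zero.*

*(b) Every subset of $X$ with at most $h(k,n)$ points is separable.*

*(c) There is no certificate that uses at most $h(k,n)$ points.*

*For no $k\ge2$ and $n\ge1$ can $h(k,n)$ be replaced by a smaller number.*

**Proof.** Clearly (a) implies (b), and (b) is equivalent to (c) by Gordan's theorem.

If (a) fails, then $X$ contains a minimal obstruction, with $k'\le k$ nonempty classes and affine dimension $n'\le n$. If $k'=2$, it has at most $n+2\le h(k,n)$ points by Kirchberger's theorem. If $k'\ge3$, then (4) gives $2k'\le(k'-1)(n'+1)$, so $n'\ge2$. Its size is then at most $(k'-1)(n'+1)\le h(k,n)$. Thus (b) fails.

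For sharpness when $k=2$, take the vertices of a simplex and an interior point. When $n=1$, note that any two points are separable. In all other cases, Theorem 3.1 below supplies a minimal obstruction with exactly $(k-1)(n+1)$ points. $\square$

**Remark 2.1** *Pairwise linear separability does not imply separability [3]. By (6), however, a minimal obstruction with $k'$ nonempty classes needs $k'-1$ independent affine dependences. Hence $m$ points with affine hull $R^n$ are separable as soon as every $m-n$ or fewer of their classes are.*

We turn to weak separation, where the saving is much larger.

**Theorem 2.4 (Characterization of Overlap by Small Subsets)** *Let $k\ge3$ and $n\ge1$. For a configuration $X\subset R^n$ with $k$ nonempty classes, the following are equivalent:*

*(a) $X$ has a weak separator that is not null.*

*(b) Every subset of $X$ with at most $k(n+1)-2$ points has a weak separator that is not null.*

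*(c) The set of solutions of (3) with $f_k=0$ is unbounded.*

*For no $k\ge3$ and $n\ge1$ can $k(n+1)-2$ be replaced by a smaller number.*

**Proof.** Adding a weak separator to $f$ does not increase the objective of (3), so (a) implies (c). If (a) fails, every nonzero $f$ with $f_k=0$ is negative on some arc vector. By compactness of the unit sphere the objective is then coercive on $\{f_k=0\}$, and (c) fails. Clearly (a) implies (b). For the converse we assume that $X$ is overlapping and find a small overlapping subset.

For $S\subseteq X$ let $C(S)$ be the cone generated by its arc vectors. Then $S$ is overlapping exactly when $C(S)=V$. Put
$$L(S)=C(S)\cap-C(S),\qquad r(S)=\operatorname{rank}\{\bar x:x\in S\},\qquad\delta(S)=|S|-\dim L(S).$$
Call a nonempty $S$ *closed* if $C(S)=L(S)$. In that case $L(S)$ consists of all $z\in V$ whose blocks lie in the span of $\{\bar x:x\in S\}$, and it has dimension $(k-1)r(S)$. Thus a closed set is one that is overlapping within its own affine hull. It meets every class, since for an empty class $i$ we could take $f_i=-1$ and all other functions zero.

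*Step 1: every nonempty $S\subseteq X$ lies in a closed $S'\subseteq X$ with $\delta(S')\le\delta(S)$.* We enlarge $L(S)$ in stages, as in the theory of positive bases [5, 9]. If $S$ is not closed, it has an arc vector $v\notin L(S)$. Since $C(X)=V$, Carathéodory's theorem for cones in $V/L(S)$ gives
$$v+\mu_1v_1+\dots+\mu_tv_t\in L(S),$$
where $t\ge1$, all $\mu_i>0$, and the $v_i$ are arc vectors of $X$ that are independent modulo $L(S)$. Adjoin their points to $S$. The enlarged cone contains each $v_i$ and each $-v_i$. So we have added at most $t$ points and raised $\dim L$ by at least $t$. Repeating this ends with a closed set.

*Step 2: a closed set with $r=2$ contains a closed set with $r=2$ and at most $2k-2$ points.* We work on the line, with subsets that meet every class. Let $I_i$ be the convex hull of the points of class $i$ in such a subset.

The subset is overlapping exactly when $\bigcup_iI_i$ is connected. Indeed, if two of the intervals meet, then an endpoint of one is interior to the other, and this forces the two affine functions to coincide. If the union has a gap at $t$, use the function $0$ for the classes on the left and $\xi-t$ for those on the right.

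Take an overlapping subset that is minimal under inclusion. It contains only the endpoints of its intervals. No nondegenerate interval is contained in another, since one of its endpoints could then be deleted.

Suppose that at most one interval is a single point. The nondegenerate intervals, of which there are $q\ge k-1\ge2$, can be listed as $J_1,\dots,J_q$ with both endpoints increasing. Consecutive ones meet, and their union contains the single point if there is one. After a reflection we may assume that this point, if present, lies in $J_2\cup\dots\cup J_q$. Deleting the left endpoint of $J_1$ leaves the connected union $J_2\cup\dots\cup J_q$, contrary to minimality. Hence at least two intervals are single points, as required.

*Step 3: counting.* Apply Step 1 to one point. This gives a closed $S$ with $\delta(S)\le1$, and $r(S)\ge2$ because the classes are disjoint. If $r(S)=2$, Step 2 lets us assume that $\delta(S)\le0$. In either case
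$$\delta(S)\le r(S)-2.\tag{8}$$
As long as $r(S)<n+1$, adjoin a point of $X$ outside the affine hull of $S$ and apply Step 1 again. Such a point exists because $C(X)=V$. This raises $\delta$ by at most one and $r$ by at least one, so (8) persists. We end with $C(S)=V$ and
$$|S|=D+\delta(S)\le D+n-1=k(n+1)-2.$$

*Sharpness.* Let $E_1,\dots,E_n$ be the coordinate vectors. Take the points
$$2iE_1\in\mathcal A^i,\qquad(2i-1)E_1\in\mathcal A^{i+1}\qquad(1\le i\le k-1),$$
$$jE_1+E_q\in\mathcal A^j\qquad(1\le j\le k,\ 2\le q\le n).$$
There are $k(n+1)-2$ of them. On the first axis the intervals of the classes have union $[1,2k-2]$, so the functions of a weak separator agree on that axis. The points $jE_1+E_q$ then force their coefficients of $\xi_q$ to agree. Hence the configuration is overlapping.

If $jE_1+E_q$ is deleted, take $f_j=-\xi_q$ and all other functions zero. If one of $(2i-1)E_1$ and $2iE_1$ is deleted, let $tE_1$ be the other, and take
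$$f_j=0\quad(j\le i),\qquad f_j=\xi_1-t+(t-i)(\xi_2+\dots+\xi_n)\quad(j>i).$$
The last expression equals $j-i$ at $jE_1+E_q$. It is nonpositive on what remains of classes $1,\dots,i$ and nonnegative on what remains of the others. So every deletion admits a weak separator that is not null. $\square$

**Remark 2.2** *If the classes may share points, counted once for each label, the exact number is $k(n+1)$ for all $k\ge2$. Steps 1 and 3 apply with $\delta(S)\le r(S)$ in place of (8). For sharpness let every class be the vertex set of the same simplex. When a vertex is deleted from class $i$, let $-f_i$ be its barycentric coordinate and let the other functions be zero.*

## 3 Construction of Minimal Obstructions

We now prove the converse of Theorem 2.2. All points will be placed where pieces of a convex piecewise-linear function meet. Liu and Li [8] use such points to obtain independent arc vectors. Here we need a single positive dependence, with a prescribed number of points in each class.

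**Definition 3.1 (Tied Configuration)** *A tied configuration consists of a configuration $X$ with nonempty classes, pairwise distinct affine functions $f_1,\dots,f_k$, and a rival $\rho(x)\ne c(x)$ for each $x\in X$, such that:*

*(T1) $f_{c(x)}(x)=f_{\rho(x)}(x)=\max_if_i(x)$ for all $x\in X$.*

*(T2) The linear dependences of the vectors $v_x:=v(x,\rho(x))$ are the multiples of one dependence, whose weights $u_x$ are all positive.*

We use the following terms.

- The *graph* of a tied configuration has vertices $1,\dots,k$ and an edge $\{c(x),\rho(x)\}$ for each $x$.
- A point is *simple* if exactly two functions attain the maximum there. The configuration is *simple* if all its points are.
- In the plane, a point is a *corner* if exactly three functions attain the maximum there and their gradients are affinely independent.
- A *port* of class $i$ is a corner with rival $i$ whose edge in the graph also arises from another point.
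- A class is *quadrilateral* if it has exactly two points, it is the rival of exactly two points, and no three of these four are collinear.
- A tied configuration is *rigid* if it lies in $R^2$ and has $3k-3$ points, each of them simple or a corner.

**Lemma 3.1 (Minimality and Stability)**

*(a) A simple tied configuration is a minimal obstruction.*

*(b) In a rigid configuration, (T2) persists when the $v_x$ are replaced by sufficiently close vectors of $H=\{z\in V:\langle f,z\rangle=0\}$.*

*(c) A rigid configuration can be made simple without changing its class sizes or graph, and with its quadrilateral classes remaining quadrilateral.*

**Proof.** (a) By (T2) a certificate exists. The function $\langle f,\cdot\rangle$ is zero on the $v_x$ and positive on all other arc vectors. So every certificate is supported on the arcs $(x,\rho(x))$, and by (T2) it uses every point.

(b) The space $H$ has dimension $3k-4$ and contains the $3k-3$ vectors $v_x$. Condition (T2) says that they are the vertices of a simplex with the origin in its interior relative to $H$. This is an open condition.

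(c) Move each corner $x$ slightly along the line $f_{c(x)}=f_{\rho(x)}$, in the direction in which the third function falls below these two. Then apply (b). $\square$

Table 1 gives the two configurations from which all others will be built. Their functions are
$$f_1=\xi_1+\xi_2,\qquad f_2=\xi_1-2\xi_2,\qquad f_3=-2\xi_1+\xi_2,$$
together with $f_4=2$ when $k=4$. The first is a form of the whirlwind example of [3].

| Point ($k=3$) | Class | Rival | Weight | Point ($k=4$) | Class | Rival | Weight |
|---|---|---|---|---|---|---|---|
| $(1,0)$ | 1 | 2 | 2 | $(2,0)$ | 4 | 1 | 2 |
| $(2,0)$ | 2 | 1 | 1 | $(-1,0)$ | 4 | 3 | 4 |
| $(-1,-1)$ | 2 | 3 | 2 | $(0,2)$ | 1 | 4 | 2 |
| $(-2,-2)$ | 3 | 2 | 1 | $(0,-1)$ | 2 | 4 | 4 |
| $(0,1)$ | 3 | 1 | 2 | $(4,0)$ | 1 | 2 | 1 |
| $(0,2)$ | 1 | 3 | 1 | $(0,6)$ | 1 | 3 | 1 |
| | | | | $(0,5)$ | 3 | 1 | 2 |
| | | | | $(-4,-4)$ | 2 | 3 | 5 |
| | | | | $(-3,-3)$ | 3 | 2 | 8 |

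Table 1: Rigid configurations with class sizes $(2,2,2)$ and $(3,2,2,2)$.

Substitution verifies (T1) and (2). The common values of the two sides of (2) are $(2,2,3)$, $(0,-2,3)$, $(-2,0,3)$ for $k=3$. For $k=4$ they are $(4,10,4)$, $(-20,-24,9)$, $(-24,-14,10)$, $(0,0,6)$.

The dependence is unique up to scale in both cases. For $k=3$, each block fixes the ratios of four weights, and blocks 1 and 2 together fix all six. For $k=4$, block 4 fixes the ratios of the first four weights. If those four vanish, block 1 forces the next three to vanish, and block 2 then forces the last two to vanish.

Both graphs are complete, and class $k$ is quadrilateral in both. For $k=3$ all points are simple. For $k=4$ the only points that are not simple are $(2,0)$ and $(0,2)$, which are ports of classes 1 and 4 respectively.

We next give three ways to enlarge a tied configuration. They are in the spirit of the Henneberg constructions of rigidity theory [12].

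**Lemma 3.2 (Inserting a Class)** *Suppose that class $i$ of a rigid configuration has a port. Then there is a rigid configuration with one further class $l$ such that:*

- *class $l$ is quadrilateral, class $i$ has one more point, and the other sizes are unchanged;*
- *the graph contains the old graph and the edge $\{i,l\}$;*
- *both $i$ and $l$ have ports.*

**Proof.** Let $o$ be the port, let $r=c(o)$, and let $f_j$ be the third function that is maximal at $o$. Put
$$f_l=\tfrac13(f_i+f_j+f_r)+\varepsilon,\qquad\varepsilon>0.$$
The set where $f_l\ge\max\{f_i,f_j,f_r\}$ is a triangle, which shrinks to $o$ as $\varepsilon\to0$. For small $\varepsilon$ it contains no other point of $X$, and on it the remaining functions are smaller than $f_i,f_j,f_r$. Let $a,x,z$ be its vertices, at which $f_l$ ties with the pairs $\{i,r\}$, $\{i,j\}$, $\{j,r\}$ respectively.

For $0<t<1$ put $b=(x+z)/2$ and $y=(1-t)a+tz$. Delete $o$, and add the points $a,b,x,y$ with (class, rival) equal to $(l,i)$, $(l,j)$, $(i,l)$, $(r,l)$ respectively.

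Then (T1) holds, the points $b,y$ are simple, and $a,x$ are ports of $i,l$. No three of the four points are collinear. The edge $\{r,i\}$ survives because $o$ was a port. It remains to prove (T2).

Block $l$ involves only the four new points. Up to scale, their only affine relation is
$$(1-t)\bar a+2t\bar b=t\bar x+\bar y.$$
So in any dependence the four new vectors contribute a multiple of
$$\tilde v=(1-t)v_a+2t\,v_b+t\,v_x+v_y.$$
This vector has $\bar y$ in block $r$, $t\bar x-(1-t)\bar a$ in block $i$, $-2t\bar b$ in block $j$, and zero elsewhere. By (T1) it lies in the hyperplane $H$ of the old configuration. It tends to $v_o$ as $\varepsilon,t\to0$. Lemma 3.1(b), applied with $\tilde v$ in place of $v_o$, gives (T2). $\square$

**Lemma 3.3 (Splitting a Class)** *If a simple tied configuration in $R^2$ has a quadrilateral class, then there is a simple tied configuration in $R^2$ with the same class sizes and one further class, which is quadrilateral.*

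**Proof.** Let the quadrilateral class $l$ have points $a,b$ and be the rival of $x,y$. Block $l$ reads $u_a\bar a+u_b\bar b=u_x\bar x+u_y\bar y$. This vector is a positive multiple of $\bar o$, where $o$ is the crossing point of the open segments $ab$ and $xy$. For $i\ne l$, the nonzero affine function $f_l-f_i$ is nonnegative at $a,b,x,y$, and hence positive at $o$.

Put $z=u_a\bar a-u_x\bar x$. The points $a,x,o$ are not collinear, so $z$ and $\bar o$ are independent. Choose an affine function $\varphi$ with $\varphi(z)=\varphi(\bar o)=0$ and $\varphi(a)>0$. Then $\varphi$ is positive at $a,x$ and negative at $b,y$.

For small $\eta>0$ define points $s,s'$ and positive weights by
$$u_s\bar s=\frac{\bar o+\eta z}{2\eta},\qquad u_{s'}\bar s'=\frac{\bar o-\eta z}{2\eta}.$$
At both points $\varphi$ vanishes and $f_l$ is the only maximal function. In particular they are not in $X$.

Create a class $l'$. Transfer $a$ to it, and change the rival of $x$ to $l'$. Add $s$ with class $l$ and rival $l'$, and add $s'$ with class $l'$ and rival $l$. Class $l'$ is quadrilateral, because $\varphi$ vanishes at $s,s'$ but not at $a,x$, while the span of $\bar a,\bar x$ contains $z$ but not $\bar o$.

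In any new dependence, adding blocks $l$ and $l'$ gives a dependence of the old configuration. The weights of the old points are therefore $\tau u$ for some $\tau$. Since $\bar s,\bar s'$ are independent, block $l'$ then holds exactly when the two new weights are $\tau u_s,\tau u_{s'}$. This proves (T2).

To obtain (T1), choose a $k$-tuple $g$ of affine functions whose values on the *old* vectors are
$$\langle g,v_a\rangle=-\varphi(a),\qquad\langle g,v_x\rangle=\varphi(x),\qquad\langle g,v_w\rangle=0\quad(w\ne a,x).$$
This is possible because the only dependence is $u$, and $u_a\varphi(a)-u_x\varphi(x)=\varphi(z)=0$. Put $\tilde f_i=f_i+\varepsilon g_i$ for the old classes, and $\tilde f_{l'}=\tilde f_l+\varepsilon\varphi$.

At every point the functions of its class and its rival now agree. For small $\varepsilon>0$ all other functions are strictly smaller there. For the comparison of $l$ with $l'$ at $a,b,x,y$ this follows from the signs of $\varphi$, and all other comparisons follow by continuity. The new functions are also pairwise distinct. $\square$

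**Lemma 3.4 (Raising the Dimension)** *Given a simple tied configuration in $R^n$, let $F$ be an arbitrarily oriented forest in its graph. Then there is a simple tied configuration in $R^{n+1}$ with the same graph, in which the size of each class is increased by its in-degree in $F$.*

**Proof.** Extend the functions so that they do not depend on the new coordinate. For each edge of $F$ choose a point $x$ that gives this edge. Replace every unchosen point $x$ by $(x,0)$, and replace each chosen point as follows.

- If the edge points to $c(x)$, use $(x,1)$ and $(x,-1)$, both with the class and rival of $x$.
- If the edge points to $\rho(x)$, use $(x,1)$ with the class and rival of $x$, and $(x,2)$ with the two interchanged.

All points are simple and (T1) holds. Let $\alpha,\beta$ be the weights of such a pair in a dependence. In the new coordinate the pair contributes $\pm(\alpha-\beta)$, respectively $\pm(\alpha-2\beta)$, to the blocks at the two ends of its edge. By successively removing leaves of $F$, we see that each of these contributions must vanish.

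The remaining coordinates describe a dependence of the old configuration, in which $x$ has weight $\alpha+\beta=2\beta$, respectively $\alpha-\beta=\beta$. The new dependence is therefore unique up to scale and can be taken positive. $\square$

Call a vector *$q$-attainable* in a graph if it is the sum of the in-degree vectors of $q$ oriented forests in that graph. Empty forests are allowed.

In the complete graph on $k$ vertices, every nonnegative integer vector with sum at most $q(k-1)$ is $q$-attainable. It suffices to check this for $q=1$. If the vector is nonzero, direct an edge from a vertex with entry zero to a vertex with positive entry. Then delete the first vertex, lower the entry of the second by one, and use induction.

The next lemma arranges the planar graph to suit the desired class sizes. Its pairing of a small class with a large one is borrowed from Walker's alias method [14].

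**Lemma 3.5 (Choice of the Planar Configuration)** *Let $k\ge3$ and $q\ge0$. Let $d^1,\dots,d^k$ be nonnegative integers whose sum $d$ satisfies*
$$k-3\le d\le k-3+q(k-1).\tag{9}$$
*Then there is a rigid configuration with a quadrilateral class and with sizes $\mu^i$ such that $(2+d^i-\mu^i)_i$ is $q$-attainable in its graph. If $k\ge4$, any one prescribed class $p$ can be required to have a port.*

**Proof.** For $k=3$ use Table 1. For $k=4$ use Table 1 with the role of class 1 given to a class with $d^i\ge1$. Let this class be $p$ if $d^p\ge1$, and otherwise give $p$ the role of class 4. In both cases the graph is complete, and the required vector is nonnegative with sum at most $q(k-1)$.

Let $k\ge5$ and put $\sigma=\lceil d/(k-1)\rceil$, so that $1\le\sigma\le q+1$. There are distinct classes $i,l$, one of which is $p$, with
$$d^l<\sigma\le d^l+d^i.$$
Indeed, if $d^p\ge\sigma$, take $i=p$. The other $k-1$ entries sum to at most $\sigma(k-2)$, so one of them is below $\sigma$. If $d^p<\sigma$, take $l=p$. Were $d^p+d^i\le\sigma-1$ for all $i\ne p$, summation would give $d\le(\sigma-1)(k-1)$, which is false.

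Delete class $l$ and replace $d^i$ by $d^i+d^l-\sigma$. The new sum $d-\sigma$ satisfies (9) for $k-1$ classes:

- The lower bound is immediate if $\sigma=1$. Otherwise $d-\sigma\ge(\sigma-1)(k-2)\ge k-2$.
- The upper bound is immediate if $\sigma=q+1$. Otherwise $d-\sigma\le\sigma(k-2)\le q(k-2)$.

By induction there is a suitable configuration for the reduced data, with a port of class $i$. Insert class $l$ by Lemma 3.2. Beyond the in-degrees of the $q$ forests already chosen, class $l$ now needs $d^l$ points and class $i$ needs $\sigma-1-d^l$. Add the pendant edge $\{i,l\}$ to $\sigma-1\le q$ of the forests. Direct it to $l$ in $d^l$ of them and to $i$ in the rest. $\square$

We can now show that the restrictions of Theorem 2.2 are the only ones.

**Theorem 3.1 (Characterization of the Sizes of Minimal Obstructions)** *Let $k\ge3$ and $n\ge1$, and let $m^1,\dots,m^k$ be positive integers with sum $m$. The following are equivalent:*

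*(a) Some minimal obstruction with these class sizes has affine hull $R^n$.*

*(b) Every $m^i\ge2$, and $n+k\le m\le(k-1)(n+1)$.*

*(c) The minimal obstructions with these class sizes contain a nonempty open subset of $(R^n)^m$.*

**Proof.** Theorem 2.2 says that (a) implies (b). Affinely independent points are separable by interpolation. So (c) forces $m\ge n+2$, and the open set then contains a configuration with affine hull $R^n$. Thus (c) implies (a).

Assume (b). Then $2k\le(k-1)(n+1)$, so $q:=n-2\ge0$. Put $d^i=m^i-2$ and $d=m-2k$. The upper bound on $m$ is exactly the upper bound in (9). We first construct a simple tied configuration in $R^n$ with sizes $m^i$.

If $d\ge k-3$, apply Lemma 3.5, then Lemma 3.1(c), and then Lemma 3.4 once for each of the $q$ forests.

If $d<k-3$, choose $k'=d+3$ classes that include all those with $d^i>0$. Apply Lemma 3.5 to them with $q=0$, and then Lemma 3.1(c). Add the other $k-k'$ classes, each of size two, by Lemma 3.3. Finally embed the plane in $R^n$.

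By Lemma 3.1(a) we have a minimal obstruction. Let $A$ be the $m\times n$ matrix of its points. On some open neighborhood $N$ of $A$ the points remain distinct and all proper subsets remain separable. It suffices to find a nonempty open set of inseparable configurations inside $N$.

Let $u$ be a certificate for $A$. For $\eta>0$, define positive weights on all arcs by
$$u^\eta_{xj}=u_{xj}+\frac{\eta}{m^{c(x)}}.$$
By (5), the rows of $\Lambda(u^\eta)$ sum to zero and $\Lambda(u^\eta)e=0$. The proof of (6) made no use of the affine hull, so $\Lambda(u)$ has rank $k-1$. The same therefore holds for $\Lambda(u^\eta)$ when $\eta$ is small.

The kernel $K_\eta$ of $\Lambda(u^\eta)$ contains $e$ and has dimension $m-k+1\ge n+1$. Since the rank is constant, the orthogonal projections of the columns of $A$ onto $K_\eta$ tend to those columns as $\eta\to0$. After a further small perturbation within $K_\eta$ we obtain $A'\in N$ with
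$$\Lambda(u^\eta)\,[A'\ \ e]=0,\qquad\operatorname{rank}\,[A'\ \ e]=n+1.$$
The arc vectors of $A'$ thus span $V$ and have a dependence with all weights positive. The origin is therefore interior to their convex hull in $V$. This remains true near $A'$, so every configuration near $A'$ has a certificate. This proves (c). $\square$
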